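# Congestion Bounds on the Precision Needed to Identify Non-additive Analytic Acyclic Networks with Full Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precise the data must be to identify a directed acyclic network with analytic, non-additive node functions. All nodes are measured, the sources and possibly other nodes are excited by bounded signals, and the uncertainty on a node function is bounded on a complex strip. We prove that, for every choice of analytic node functions, $N$ digits of a node function require at least $cN^{\gamma}$ digits of data. Here $\gamma\ge1$ is a congestion number of the unfolded digraph, equal to 1 exactly when vertex-disjoint paths lead from the excitations to all arguments of the function. If no path joins two in-neighbors of the node, as in layered networks, the exponent is optimal: we construct entire node functions for which $N^{\gamma+o(1)}$ digits suffice. In the other cases the construction gives a possibly larger exponent, which is finite whenever some analytic choice makes the node function identifiable. Finally, for sufficiently long memories, the vertex-disjoint path condition of Vizuete and Hendrickx decides whether Hölder-stable identification is possible for almost all analytic node functions or for none.

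**Index Terms.** Network identifiability, nonlinear systems, lower bounds.

## I. Introduction

The choice of excited nodes determines what an experiment can reveal about a network. For linear dynamics with full excitation or full measurement, generic identifiability is characterized by vertex-disjoint paths [2]. Graph conditions are also known for additive nonlinear dynamics [3], [4] and for known activations with unknown weights [5]. All these conditions assume exact data.

Vizuete and Hendrickx [1] considered fully measured directed acyclic graphs (DAGs) in which each node applies an unknown multivariate function to delayed outputs of its in-neighbors. They proved that vertex-disjoint paths from the excited nodes to the in-neighbors of each node suffice for generic identifiability in the analytic class. They also proved necessity for polynomials when additional delays are allowed. For analytic functions necessity fails, as their example based on the curve $(e^{qx},e^x)$ shows. They asked whether identifiability without the paths holds for almost no functions.

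We bound what can be gained by dropping their condition. For every analytic network with bounded excitation, $N$ digits of a node function cost at least $cN^\gamma$ digits of data, where the congestion $\gamma$ measures the shortage of paths (Theorem 1). If no path joins two in-neighbors of the node, there are entire node functions that attain this exponent (Theorem 2). Thus every layered DAG carries identifiable networks in which only the sources are excited, and their best possible precision exponent is exactly $\gamma$. The question of [1] has a negative answer for exact identifiability, with genericity as defined there (Example 2). For stable identifiability and long memories, the answer is positive and there are no exceptional functions (Corollary 2).

The closest analytic work concerns polynomials on transcendental curves. Coman and Poletsky [6], [7] obtained sharp growth estimates on exponential curves, and Brudnyi [8] treated higher dimensions. Theorem 1 applies the classical dimension count used in [6], [7] to a vertex cut. The upper estimates of [7] do not yield Theorem 2: their constant $\exp(O(M^2\log M))$ in degree $M$ overwhelms the error $e^{-cM}$ made by truncating an analytic function. The main work of this paper is a construction that avoids this loss. It uses random linear weights to separate integer frequencies, as in real interference alignment [9]. Exponents given by a ratio of dimension to rank appear for general matrix manifolds in [10], and we give a direct proof of the network estimate that we need.

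## II. Problem formulation

### A. Model class

Let $G$ be a known DAG with $n$ nodes, and let $\mathcal N_i$ be the set of in-neighbors of $i$. Following [1], the outputs satisfy

$$y_i^t=u_i^{t-1}+\Phi_i\big((y_j^{t-\ell})_{(j,\ell)\in A_i}\big).\tag{1}$$

The known finite set $A_i\subset\mathcal N_i\times\mathbb Z_{\ge0}$ lists the *arguments* of $\Phi_i$, and contains at least one pair for each in-neighbor. Each $\Phi_i$ is real analytic on $\mathbb R^{A_i}$. We have $\Phi_i=0$ at sources and $u_i=0$ at unexcited nodes.

**Assumption 1.** Every node is measured and every source is excited.

Exciting the sources is necessary for identifiability [1, Lemma 1]. From now on, $i$ denotes a node that is not a source.

We use the unfolded digraph of [1], [3]. The vertex $(j,\ell)$, called a *copy* of $j$, represents $y_j^{t-\ell}$. Its parents are the vertices $(j',\ell+\ell')$ with $(j',\ell')\in A_j$. The digraph $H_i$ consists of $A_i$ and its ancestors. Let $U_i$ be the set of its *excited vertices*, the copies of excited nodes. Each has its own input, so (1) defines an analytic map

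$$\Xi_i:\mathbb R^{U_i}\to\mathbb R^{A_i}$$

from the inputs to the arguments of $\Phi_i$.

All norms are maximum norms. The letters $c,C$ denote positive constants that may change from line to line.

### B. Stable identifiability

Two families of node functions that produce the same outputs have the same maps $\Xi_i$. Hence $\Phi_i$ is *identifiable* in the analytic class exactly when $\Delta\circ\Xi_i\equiv0$ forces $\Delta\equiv0$ for real analytic $\Delta$.

To make this quantitative, fix an amplitude $R>0$ and a width $h>0$. Let $\mathcal B_h$ be the set of functions that are holomorphic and bounded by 1 on the strip $\{x\in\mathbb C^{A_i}:\|\operatorname{Im}x\|<h\}$, and real at real points.

**Definition 1 (Required precision).** $D_i(N)$ is the infimum of the numbers $L\ge0$ such that, for all $\Delta\in\mathcal B_h$,

$$\sup_{[-R,R]^{U_i}}|\Delta\circ\Xi_i|\le e^{-L}\quad\Longrightarrow\quad\sup_{[-1,1]^{A_i}}|\Delta|\le e^{-N}.$$

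It is infinite if there is no such $L$. We call $\Phi_i$ *stably identifiable* if $D_i(N)=O(N)$.

Stable identifiability is a Hölder bound for the error in $\Phi_i$ in terms of the error in the data.

**Remark 1 (Errors at other nodes).** Replacing $\Phi_i$ by $\Phi_i+\Delta$ changes every output by at most $C\sup|\Delta\circ\Xi_i|$, since the node functions are locally Lipschitz. Conversely, suppose that every $\Phi_j$ is perturbed by some $\Delta_j\in\mathcal B_h$ and that no output changes by more than $\varepsilon\le1$. The functions $\Phi_i+\Delta_i$ are uniformly Lipschitz on bounded sets, so $|\Delta_i\circ\Xi_i|\le C\varepsilon$. Perturbing and observing the whole network therefore changes $D_i(N)$ by at most a constant.

## III. Congestion of the unfolded digraph

A path from $U_i$, possibly of length zero, is *private* if it contains no argument before its last vertex. For $B\subseteq A_i$, let $\rho(B)$ be the maximum number of vertex-disjoint paths from $U_i$ to $B$. Let $\rho^*(B)$ be the same number for private paths.

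**Definition 2 (Congestion).** The *congestion* and the *private congestion* at $i$ are

$$\gamma_i=\max_{\emptyset\ne B\subseteq A_i}\frac{|B|}{\rho(B)},\qquad \gamma_i^*=\max_{\emptyset\ne B\subseteq A_i}\frac{|B|}{\rho^*(B)}.$$

By the max-flow min-cut theorem, $\gamma_i$ is the least vertex capacity that lets one unit of flow reach every argument. We have $1\le\gamma_i\le\gamma_i^*\le\infty$, and $\gamma_i$ is finite by Assumption 1. Both numbers equal 1 exactly when disjoint paths reach all arguments.

If no path of $G$ joins two distinct in-neighbors of $i$, then all paths from $U_i$ are private and $\gamma_i=\gamma_i^*$. This holds at every node of a layered network, where edges join consecutive layers.

A set $I$ is *linked* from $U$ if there are $|I|$ vertex-disjoint paths from $U$ to $I$.

**Lemma 1.** Let $U,A$ be vertex sets of a digraph. Suppose that, for every $B\subseteq A$, at least $|B|/\gamma$ vertex-disjoint paths lead from $U$ to $B$. Given weights $e_a\ge0$, some linked set $I\subseteq A$ satisfies

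$$\sum_{a\in I}e_a\ge\gamma^{-1}\sum_{a\in A}e_a.$$

*Proof.* The linked sets are the independent sets of a matroid [11]. Order $A$ by decreasing weight, and successively extend a basis of each initial segment. The resulting set $I$ contains at least $j/\gamma$ of the first $j$ elements, for every $j$. Summation by parts gives the inequality. ∎

Define $\gamma_i^G$ like $\gamma_i$, using paths in $G$ from the excited nodes to subsets of $\mathcal N_i$. The condition of [1] at node $i$ is $\gamma_i^G=1$. Let $T_i\ge0$ be the largest total delay along a path ending in $\mathcal N_i$. It does not depend on $A_i$.

**Proposition 1.** We always have $\gamma_i\le\gamma_i^G$. If $A_i=\mathcal N_i\times\{0,\dots,m\}$, then

$$\gamma_i\ge\frac{m+1}{m+1+T_i}\,\gamma_i^G.$$

*Proof.* Given $B\subseteq A_i$, weight each in-neighbor by its number of copies in $B$, and apply Lemma 1 in $G$. Fix one admissible delay on each edge of the resulting paths. Lift each path backwards from every copy in $B$ of its last node. Lifts of the same path are distinct time shifts, so all the lifts are disjoint. Hence $\rho(B)\ge|B|/\gamma_i^G$.

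For the second inequality, let $B\subseteq\mathcal N_i$ attain $\gamma_i^G$. By Menger's theorem, a set $S$ of size $|B|/\gamma_i^G$ meets all paths from the excited nodes to $B$. Then $S\times\{0,\dots,m+T_i\}$ meets all paths from $U_i$ to $B\times\{0,\dots,m\}$. ∎

If a vertex set $S$ meets every path from $U_i$ to $B$, we can substitute (1) backwards from $B$ and stop at $S$. No input appears, so

$$y_B=\psi(y_S)\quad\text{for an analytic map }\psi:\mathbb R^S\to\mathbb R^B.\tag{2}$$

**Proposition 2.** If $\gamma_i^*=\infty$, then $\Phi_i$ is unidentifiable for every choice of analytic node functions.

*Proof.* Some argument $a$ is reached by no private path. Thus (2) holds with $B=\{a\}$ and $S=A_i\setminus\{a\}$. The nonzero function $\Delta(x)=x_a-\psi(x_S)$ satisfies $\Delta\circ\Xi_i\equiv0$. ∎

## IV. Directed acyclic graphs

### A. Lower bound

**Theorem 1.** Consider a DAG satisfying Assumption 1, with arbitrary analytic node functions. For all $h,R>0$ there is $c>0$ such that

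$$D_i(N)\ge cN^{\gamma_i}\quad\text{for all large }N.$$

*Proof.* Let $B$ attain $\gamma_i$, and put $b=|B|$ and $r=\rho(B)$. Menger's theorem gives (2) with $|S|=r$. For inputs bounded by $R$, the vector $y_S$ stays in a compact set $\mathcal K$. Cover $\mathcal K$ by $Q$ real cubes of radius $\eta$. We take $\eta$ so small that $\psi$ is holomorphic, with $\|\operatorname{Im}\psi\|<h$, on the concentric polydiscs of radius $e\eta$.

For a large integer $q$, consider

$$\Delta(x)=e^{-\pi bqh}\sum_{\alpha\in\{0,\dots,q\}^B}c_\alpha\prod_{a\in B}\cos(\pi\alpha_ax_a),\qquad J=\lfloor(q^b/Q)^{1/r}\rfloor.$$

Require all derivatives of $\Delta\circ\psi$ of order less than $J$ to vanish at the $Q$ centers. These are at most $QJ^r<(q+1)^b$ homogeneous real linear equations. They therefore have a real solution with $\sum|c_\alpha|=1$.

For this solution, $\Delta\in\mathcal B_h$. The Schwarz lemma on each polydisc gives $|\Delta\circ\psi|\le e^{-J}$ on $\mathcal K$. On the other hand, some $|c_\alpha|$ is at least $(q+1)^{-b}$, so orthogonality of the cosines gives

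$$\sup_{[-1,1]^{A_i}}|\Delta|\ge e^{-\pi bqh}(2q+2)^{-b}>e^{-Cq}.$$

Taking $q=\lfloor N/C\rfloor$, we obtain $D_i(N)\ge J\ge cN^{b/r}$. ∎

**Remark 2 (Noisy samples).** Suppose that each measurement carries independent standard Gaussian noise. By Remark 1, the networks with $\Phi_i$ and $\Phi_i+\Delta$ above have Kullback–Leibler divergence $O(e^{-2J})$ per measurement, for any inputs bounded by $R$. The two-point method [12] shows that estimating both functions within $e^{-N}/2$ on $[-1,1]^{A_i}$, with probability $3/4$, takes at least $\exp(cN^{\gamma_i})$ measurements. This also holds for adaptive experiments. If $\gamma_i>1$, the number is superpolynomial in the inverse error.

### B. Optimality of the exponent

**Theorem 2.** Consider a DAG satisfying Assumption 1, with arbitrary argument sets. There are entire node functions, each depending on all its arguments, such that every $\Phi_i$ with $\gamma_i^*<\infty$ is identifiable in the analytic class and satisfies

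$$D_i(N)\le N^{\gamma_i^*+o(1)}\quad\text{as }N\to\infty,$$

for all $h,R>0$. They can be chosen arbitrarily close, on prescribed compact real sets, to prescribed continuous node functions.

The proof uses two lemmas. The first collects standard facts about propagation of smallness [13].

**Lemma 2.** Let $f$ be holomorphic with $|f|\le1$ on the domain indicated.

(a) On the unit disc, if $|f|\le e^{-L}$ on $(-1,1)$, then $|f(z)|\le e^{-L(1-|z|)/2}$.

(b) On the complex $\eta$-neighborhood of $[-s,s]^p$, suppose that $|f|\le e^{-L}$ on a real cube of radius $\eta$ inside $[-s,s]^p$. Then $|f|\le\exp(-Le^{-Cs/\eta})$ on $[-s,s]^p$, with $C$ absolute.

*Proof.* In a half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan|z|\ge(1-|z|)/2$. The two-constants theorem gives (a).

For (b), restrict $f$ to the complex line joining the center of the small cube to the target point. By (a), $|f|\le e^{-L/4}$ on the disc of radius $\eta/2$ around that center. Advance in steps of $\eta/4$, using the three-circles theorem with radii $\eta/4,\eta/2,\eta$. Each step halves the exponent, and $O(s/\eta)$ steps suffice. ∎

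For the second lemma, fix $i$ with $\gamma_i^*<\infty$, and write $A=A_i$ and $U=U_i$. Delete from $H_i$ the edges that leave an argument or enter an excited vertex. The vertices still reachable from $U$ are called *active*, and they form a digraph $H_i^*$. Active vertices outside $A$ are called *relays*.

A private path can be shortened to start at its last excited vertex. Hence all arguments are active, and $\rho^*(B)$ is the maximum number of disjoint paths from $U$ to $B$ in $H_i^*$. Let $\nu$ bound the number of vertices of every unfolded digraph.

Given weights $w_{vq}\in[1,2]$ on the edges $q\to v$ of $H_i^*$, define linear forms on $\mathbb C^U$ by

$$\mu_u(\zeta)=\zeta_u\quad(u\in U),\qquad \mu_v=\sum_{q\to v}w_{vq}\mu_q\quad(v\notin U).$$

Their coefficients are nonnegative, and $1\le\mu_v(\mathbf 1)\le C$.

**Lemma 3.** There is $C_0\ge2$ with the following property. For every large integer $M$, put $\lambda=M^{\gamma_i^*-1}(\log M)^{C_0}$. The weights can be chosen so that, for all complex numbers $b_\alpha$ indexed by $\alpha\in\{0,\dots,M-1\}^A$,

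$$\max_\alpha|b_\alpha|\le2\sup_{\xi\in[-1,1]^U}\Big|\sum_\alpha b_\alpha\, e^{-\mathrm i\lambda\sum_a\alpha_a\mu_a(\xi)}\Big|.\tag{3}$$

*Proof.* Write $\gamma=\gamma_i^*$, and set

$$\sigma=1-\frac1{\log M},\qquad \eta=M^{1-\gamma}(\log M)^{-2\gamma(\nu+2)},\qquad\lambda=\frac{(\log M)^2}{\eta}.$$

Choose the weights independently and uniformly in $[1,2]$. Fix a nonzero $\alpha\in\mathbb Z^A$ with $\|\alpha\|\le M$. Put $\beta_a=\alpha_a$ at the arguments and $\beta_q=\sum_{q\to v}w_{vq}\beta_v$ at the relays. Then

$$\sum_a\alpha_a\mu_a(\zeta)=\sum_{u\in U}\beta_u\zeta_u.$$

Take vertex-disjoint paths to a linked subset $I$ of the support of $\alpha$. Visit the relays in reverse topological order, revealing the weights of their outgoing edges. Let $q\to v$ lie on one of the paths. By induction, $\beta_v\ne0$ almost surely. Given the weights already revealed, $\beta_q/\beta_v$ is $w_{vq}$ plus an independent term. The conditional expectation of $|\beta_q/\beta_v|^{-\sigma}$ is therefore at most

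$$\int_{-1/2}^{1/2}|t|^{-\sigma}dt\le2\log M.$$

These ratios telescope along each path, so Markov's inequality gives

$$\Pr\Big(\max_{u\in U}|\beta_u|\le\eta\Big)\le(2\log M)^\nu\prod_{a\in I}\Big(\frac\eta{|\alpha_a|}\Big)^{\sigma}.$$

Choose $I$ by Lemma 1, with weights $\log(|\alpha_a|/\eta)$ on the support of $\alpha$. The last product is then at most $\prod_{\alpha_a\ne0}(\eta/|\alpha_a|)^{\sigma/\gamma}$. Summing over $\alpha$ bounds the total probability by $(2\log M)^\nu\big((1+Z)^{|A|}-1\big)$, where

$$Z=2\sum_{t=1}^M(\eta/t)^{\sigma/\gamma}\le2\eta^{\sigma/\gamma}M^{1-\sigma/\gamma}(1+\log M)=O\big((\log M)^{-\nu-1}\big).$$

Here we used $M^{1-\sigma}=e$ and $\sigma\ge1/2$. The total probability tends to zero. Thus, for some weights, the frequency vectors in (3) are at mutual distance at least $\lambda\eta=(\log M)^2$.

We finish with an argument of Ingham type [14]. Let $p=\lceil\log_2(2M^{|A|})\rceil$, and let $\xi$ be the average of $p$ independent uniform points of $[-1,1]^U$. Its characteristic function is

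$$\prod_{u\in U}\Big(\frac{\sin(\omega_u/p)}{\omega_u/p}\Big)^p,$$

which has modulus at most $2^{-p}$ when $\|\omega\|\ge2p$. For large $M$ we have $(\log M)^2\ge2p$. Divide the sum in (3) by the exponential that has the largest coefficient, and take expectations. The other terms contribute at most $M^{|A|}2^{-p}\max|b_\alpha|\le\frac12\max|b_\alpha|$, which proves (3). ∎

The construction gives the network infinitely many operating points. Near each of them, the relays are almost affine and the arguments are sinusoids that are very small on real inputs. On suitable complex inputs the arguments wind around a torus, and Lemma 3 recovers Taylor coefficients of $\Delta$. The operating points and the complex inputs are reached by analytic continuation, so the experiment itself uses only real inputs bounded by $R$.

*Proof of Theorem 2.* Put $d=4n+3$. Constants below never depend on the index $k$ or on $\Delta$. A quantity is *negligible* if it is $O(e^{-ck^{2d}})$ for some $c>0$. It remains negligible after multiplication by $\exp(O(k^d))$.

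**Step 1: Construction.** Let $\varphi(x)$ be the multiple of $e^{-x^{2d}}$ with integral 1. In any fixed dimension, define the entire cutoff

$$X_k(x)=\prod_a\int_{-k}^k\varphi(x_a-t)\,dt.$$

On each horizontal strip, $|\varphi(x)|\le Ce^{-|\operatorname{Re}x|^{2d}/2}$, and $\int_{\mathbb R}\varphi(x-t)\,dt=1$ by Cauchy's theorem. Hence, when $\|\operatorname{Im}x\|$ is bounded, $X_k$ is uniformly bounded and

$$\begin{aligned}|X_k(x)-1|&\le Ce^{-ck^{2d}}&&\text{if }\|\operatorname{Re}x\|\le k/2,\\ |X_k(x)|&\le Ce^{-c\|\operatorname{Re}x\|^{2d}}&&\text{if }\|\operatorname{Re}x\|\ge2k.\end{aligned}\tag{4}$$

Assign the large integers $k$, called *stages*, cyclically to the nodes $i$ with $\gamma_i^*<\infty$. At stage $k$, apply Lemma 3 to its node with $M_k=\lceil\exp(k^d)\rceil$. This gives weights, linear forms $\mu_v$, and a number $\lambda_k$ with

$$k^{2d}\le\lambda_k\le\exp(O(k^d)).$$

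For each argument $a$, put $\tau_a=\mu_a(\mathbf1)$ and

$$f_{k,a}(z)=\frac2k\,e^{-\lambda_k\tau_a}\sin(\lambda_kz).$$

On the strip $|\operatorname{Im}z|\le\tau_a$ we have $|f_{k,a}|\le2/k$. Within distance $1/\lambda_k$ of this strip, $|f_{k,a}'|\le C\lambda_k$. For $|z|\le1/2$ we have $|f_{k,a}(z)|\le2|z|$.

Number the relays of stage $k$ by distinct integers $j(v)\in\{1,\dots,\nu\}$, and give them the offsets

$$\theta_{k,v}=10k(\nu k+j(v)).$$

All other vertices have offset 0. For an unexcited active vertex $v$, let $p_{k,v}$ be the vector of offsets of its parents in $H_i$. At least one parent is a relay, so $\|p_{k,v}\|\ge10k^2$.

If $(k,v)\ne(k',v')$ and $v,v'$ are copies of the same node, then

$$\|p_{k,v}-p_{k',v'}\|\ge10\max(k,k').\tag{5}$$

To see this, assume $k\ge k'$ and take the coordinate of a relay parent of $v$. In $p_{k',v'}$, this coordinate is zero, an offset of an earlier stage, or the offset of a different vertex of stage $k$. In each case the difference is at least $10k$. This separation lets copies of one node play different roles, although they share a node function.

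Let $\Lambda_{k,v}(x)=\sum_qw_{vq}x_q$, summed over the relay parents of $v$. Define

$$g_{k,v}(p_{k,v}+x)=\begin{cases}X_k(x)\big(\theta_{k,v}+\Lambda_{k,v}(x)\big)&\text{if }v\text{ is a relay},\\ f_{k,v}\big(X_k(x)\Lambda_{k,v}(x)\big)&\text{if }v\text{ is an argument}.\end{cases}$$

By (4) and the bound on $f_{k,v}$ near zero, for bounded $\|\operatorname{Im}x\|$ we have

$$|g_{k,v}(p_{k,v}+x)|\le Ce^{-c\|\operatorname{Re}x\|^{2d}}\quad\text{if }\|\operatorname{Re}x\|\ge2k.\tag{6}$$

For every node $j$ that is not a source, set

$$\Phi_j=P_jX_K+\sum_{k\ge k_0}\ \sum_{v}g_{k,v}.\tag{7}$$

Here $P_j$ is a nonzero real polynomial, and $v$ runs over the unexcited active copies of $j$ at stage $k$. By (6), the series converges locally uniformly on $\mathbb C^{A_j}$, and its sum tends to zero locally uniformly as $k_0\to\infty$. Thus $\Phi_j$ is entire and real at real points.

Choosing first $P_j$, then $K$, and then $k_0$ gives the approximation claimed in the theorem. The nonzero function $P_jX_K$ tends to zero at real infinity, so none of its partial derivatives vanishes identically. The same holds for $\Phi_j$ when $k_0$ is large.

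From now on, fix $i$ with $\gamma_i^*<\infty$, and let $k$ be a large stage assigned to $i$.

**Step 2: Continuation along real inputs.** Let $z=y_U$ collect the outputs of the excited vertices. Each coordinate of $z$ is its own input plus a function of the earlier coordinates, in topological order. Hence the map from inputs to $z$ is a homeomorphism, and the image of $[-R,R]^U$ contains a fixed cube. The arguments are given by an entire map $y_A=\Psi(z)$.

We claim that, for $s\ge1$,

$$|\Phi_j(x)|\le Cs\quad\text{if }\|\operatorname{Re}x\|\le s\text{ and }\|\operatorname{Im}x\|\le c/s.\tag{8}$$

By (5), at most one term $g_{k',v}$ has $\|\operatorname{Re}x-p_{k',v}\|<2k'$. The rest of (7) is bounded, by (4) and (6). For the exceptional term we have $k'^2\le s$. If $v$ is a relay, this term is $O(k'^2)$. If $v$ is an argument, the function $X_{k'}\Lambda_{k',v}$ is real at real points and has gradient $O(k')$ in the region concerned. Its imaginary part is then at most 1 for small $c$, so the term has modulus at most 2. This proves (8).

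For $z\in[-s,s]^U$, all signals are therefore $O(s)$. By Cauchy's estimate, each node function is $O(s^2)$-Lipschitz within distance $c/s$ of its real argument vector. Paths have fewer than $n$ edges. Thus, for large $s$, a complex change of $z$ by at most $s^{-2n}$ changes every signal by $O(s^{-2})$.

Let $\Delta\in\mathcal B_h$ satisfy $|\Delta\circ\Xi_i|\le e^{-L}$ on $[-R,R]^U$. For large $s$, the function $\Delta\circ\Psi$ is holomorphic and bounded by 1 on the $s^{-2n}$-neighborhood of $[-s,s]^U$. Take $s=30\nu k^2$, so that $s^{2n+1}=O(k^{d-1})$. Lemma 2(b) gives

$$|\Delta\circ\Psi|\le\exp\big(-Le^{-Ck^{d-1}}\big)\quad\text{on }[-30\nu k^2,30\nu k^2]^U.\tag{9}$$

**Step 3: The network near the $k$-th operating point.** Let

$$\Omega=\{\zeta\in\mathbb C^U:\|\operatorname{Re}\zeta\|<2,\ \|\operatorname{Im}\zeta\|<1\}.$$

For $\zeta\in\Omega$, set $z_u=\theta_{k,u}+\zeta_u$ at the excited relays and $z_a=f_{k,a}(\zeta_a)$ at the excited arguments. Write $\Gamma_k(\zeta)=\Psi(z)$. For real $\zeta$, the point $z$ lies in the cube of (9).

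We claim that, uniformly on $\Omega$,

$$y_v=\begin{cases}\theta_{k,v}+\mu_v(\zeta)+\text{negligible}&\text{at relays},\\ f_{k,v}(\mu_v(\zeta))+\text{negligible}&\text{at arguments},\\ O(1)&\text{at inactive vertices}.\end{cases}\tag{10}$$

The coefficients of $\mu_a$ are nonnegative, so $|\operatorname{Im}\mu_a(\zeta)|\le\tau_a$. The second line of (10) thus implies $|y_a|\le3/k$.

We prove (10) in topological order. It holds by definition at excited vertices. The parents of an inactive vertex are arguments or inactive vertices, so its output is bounded.

At an unexcited active vertex $v$, the node function is evaluated at $p_{k,v}+x$ with $x=O(1)$. By (4)–(6), the terms of (7) other than $g_{k,v}$ have a negligible sum. Moreover, $X_k(x)-1$ and $\Lambda_{k,v}(x)-\mu_v(\zeta)$ are negligible. This gives (10) at a relay. At an argument it follows from the bound $|f_{k,v}'|\le C\lambda_k$.

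**Step 4: Recovery of Taylor coefficients.** Write $M=M_k$ and $\lambda=\lambda_k$. Let $\Delta$ be any function holomorphic and bounded by 1 on the polydisc $\|x\|<h$. We show that, for large $k$,

$$\sup_{\Omega\cap\mathbb R^U}|\Delta\circ\Gamma_k|\le e^{-4\lambda M}\quad\Longrightarrow\quad\sup_{\|x\|\le c/k}|\Delta(x)|\le e^{-M}.\tag{11}$$

For $\xi\in[-1,1]^U$, put $y(\xi)=\Gamma_k\big(\xi+\mathrm i(1-1/\lambda)\mathbf1\big)$. Since $\|\Gamma_k\|\le3/k<h$, Lemma 2(a) applies to $t\mapsto\Delta(\Gamma_k(\xi+t\mathbf1))$. It gives $|\Delta(y(\xi))|\le e^{-2M}$.

Write the sine in $f_{k,a}$ as a difference of two exponentials. At the present point, one of them contributes at most $e^{-\lambda}$, which is negligible. Hence (10) gives

$$y_a(\xi)=\mathrm i\,r_a\,e^{-\mathrm i\lambda\mu_a(\xi)}(1+\text{negligible}),\qquad r_a=e^{-\tau_a}/k\ge c/k.\tag{12}$$

Let $P(x)=\sum c_\alpha x^\alpha$ be the part of the Taylor series of $\Delta$ with $\alpha\in\{0,\dots,M-1\}^A$. On $\|x\|\le3/k$, Cauchy's estimate gives

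$$|\Delta-P|\le C\big(3/(kh)\big)^M\le e^{-2M}.$$

Put $b_\alpha=c_\alpha\prod_a(\mathrm ir_a)^{\alpha_a}$ and $b=\max|b_\alpha|$. The degree of $P$ and its number of terms are $\exp(O(k^d))$. By (12), $P(y(\xi))$ therefore differs from the sum in (3) by a negligible multiple of $b$, hence by at most $b/4$. Lemma 3 yields

$$b/2\le2e^{-2M}+b/4,$$

so $b\le8e^{-2M}$. If $|x_a|\le r_a$ for all $a$, it follows that $|\Delta(x)|\le(8M^{|A|}+1)e^{-2M}\le e^{-M}$. This proves (11).

**Step 5: Conclusion.** In Step 2, take $L=4\lambda_kM_ke^{Ck^{d-1}}=M_k^{\gamma_i^*+o(1)}$. Combining (9), (11), and Lemma 2(b) with $s=1$ and $\eta=c/k$, we obtain

$$D_i\big(M_ke^{-Ck}\big)\le M_k^{\gamma_i^*+o(1)}.$$

We have $M_ke^{-Ck}=M_k^{1-o(1)}$. Consecutive stages $k<k'$ assigned to $i$ differ by at most $n$, so $M_{k'}=M_k^{1+o(1)}$. Since $D_i$ is nondecreasing, the claimed bound holds for all large $N$.

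Finally, let $\Delta$ be any real analytic function with $\Delta\circ\Xi_i\equiv0$. A nonzero multiple of $\Delta$ is holomorphic and bounded by 1 on some polydisc around the origin. It satisfies the hypothesis of (11) at every large stage assigned to $i$. Its Taylor coefficient of index $\alpha$ has modulus at most $e^{-M_k}(k/c)^{|\alpha|}$, which tends to zero. Hence $\Delta\equiv0$, and $\Phi_i$ is identifiable. ∎

Theorems 1 and 2, together with Proposition 2, give the following statement.

**Corollary 1.** Under Assumption 1, a DAG with given argument sets carries an identifiable analytic network if and only if $\gamma_i^*<\infty$ for all $i$. If no path joins two distinct in-neighbors of $i$, then, for all $h,R>0$,

$$\min_{\Phi}\ \limsup_{N\to\infty}\frac{\log D_i(N)}{\log N}=\gamma_i,$$

where the minimum is over all analytic node functions.

**Example 1.** Let one source feed $b$ middle nodes, which all feed a sink, with a single delay 1 on each edge. The condition of [1] requires $b$ excited nodes. If we excite the source and $j\le b-1$ middle nodes, the congestion at the sink is $b-j$. One excitation therefore suffices for suitable entire functions, and each omitted excitation raises the optimal exponent by exactly one.

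If instead $q\le b$ sources feed all the middle nodes and only the sources are excited, the optimal exponent is $b/q$. Every rational exponent of at least 1 thus occurs.

## V. Exact and stable identifiability

In the linear case, identifiability holds for almost all parameters or for none [2]. As shown in [1], the path condition does not give such an alternative for exact identifiability of analytic networks. It does for stable identifiability with long memories.

**Corollary 2.** Consider a DAG satisfying Assumption 1.

(a) Suppose that $\gamma_i^G=1$. Given any argument sets and any analytic node functions, $\Phi_i$ is stably identifiable for almost all values of their constant and linear Taylor coefficients, the other coefficients being fixed.

(b) Suppose that $\gamma_i^G>1$ and $A_i=\mathcal N_i\times\{0,\dots,m\}$, with $m\ge T_i/(\gamma_i^G-1)$. Then no choice of analytic node functions makes $\Phi_i$ stably identifiable.

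*Proof.* In (b), Proposition 1 gives $\gamma_i>1$, and Theorem 1 applies.

For (a), we use the rank argument of [1]. Take disjoint paths in $G$ from excited nodes to all of $\mathcal N_i$, each containing only one excited node. Select one admissible delay on each of their edges. Choose the constant terms to be zero. Choose the linear part of $\Phi_j$ to be the selected argument if a path enters $j$, and zero otherwise.

The rows of the Jacobian of $\Xi_i$ at 0 are then distinct coordinate vectors. Some maximal minor is thus a nonzero analytic function of the constant and linear coefficients, and it is nonzero almost everywhere. When it is nonzero, $\Xi_i([-R,R]^{U_i})$ contains a cube. Lemma 2(b) then gives $D_i(N)=O(N)$. ∎

In [1], a property is generic if, for some $K$, it holds for almost all Taylor coefficients of order at most $K$, whatever the remaining coefficients are. In this sense, exact unidentifiability need not be generic when the path condition fails.

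**Example 2.** Take $b=2$ in Example 1, with middle nodes 2 and 3, and excite only the source. This is the graph of [1, Example 1]. For arbitrary real polynomials $P_2,P_3$, let

$$\Phi_2(x)=P_2(x)+e^x\sin x,\qquad\Phi_3(x)=P_3(x)+e^x\sin(e^{2x}).$$

Fix $(a_2,a_3)\in\mathbb R^2$. There are points $x_k\to\infty$ with $\Phi_2(x_k)=a_2$. On $[x_k,x_k+4e^{-2x_k}]$, the phase $e^{2x}$ increases by more than $2\pi$. For large $k$, the function $\Phi_3$ therefore takes the value $a_3$ on this interval, while $\Phi_2$ varies by only $O(e^{-x_k})$.

Hence the curve $(\Phi_2,\Phi_3)$ is dense in $\mathbb R^2$. Different delays use different inputs, so the arguments of the sink have a dense range for any memory of the sink. The network is thus identifiable for all $P_2,P_3$, that is, for all values of any finite number of Taylor coefficients. By Theorem 1, the sink still requires at least $cN^2$ digits of data.

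## VI. Conclusions and future work

For fully measured analytic DAGs with bounded excitation and uncertainty bounded on a strip, a shortage of vertex-disjoint paths always has a cost: $N$ digits of a node function require at least $cN^{\gamma_i}$ digits of data. When no path joins two in-neighbors of the node, this exponent is attained by entire node functions. For arbitrary DAGs, private paths determine whether any analytic network is identifiable.

Two questions remain open. When $\gamma_i<\gamma_i^*<\infty$, we have only shown that the best exponent lies between these two numbers. Also, Theorem 2 produces a dense set of networks, and does not determine the precision required by a typical one.
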